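# Difference-in-Differences using Other Units' Treatments as Negative Controls for Latent Homophily: A Sawtooth Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Fu and Wang (2026) address unmeasured network confounding by adjusting flexibly for the network and using the treatments of non-neighbors as negative control exposures. We ask how much these exposures can add when the confounder is the trait that formed the network. In a latent homophily model with $n$ units, degrees of order $\lambda=n^a$ and squared-distance link odds, the minimax error for the average direct effect on the treated is of order
$$\lambda^{-(J+1)}+\lambda^{J}/\sqrt n+\sqrt{\lambda/n},\qquad J=\lfloor 1/(4a)\rfloor .$$
Its exponent is a sawtooth in $a$ with infinitely many teeth. The error is $O(n^{-1/4})$ for every $a\le1/2$, and it has exactly this order at $a=1/4,1/8,1/12,\dots$. No exact treatment bridge function exists, but an approximate bridge built from the treatments of friends of friends attains the rate. If outcomes may also depend on the mean confounder of the neighbors, the negative controls give no improvement in rate.

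## 1 Introduction

Latent homophily is a central obstacle to causal inference from observational network data. A trait that draws similar units together may also drive their treatments and outcomes (Shalizi and Thomas, 2011). Two remedies have been developed.

The first remedy adjusts for the network. McFowland and Shalizi (2023) control for estimated latent positions and express the remaining bias through conditional covariances of the true positions. Nath, Warren and Paul (2022) correct for the estimation error in a linear model. Related approaches use embeddings (Veitch, Wang and Blei, 2019), matching on links (Auerbach, 2022), comparisons among friends (Starck, 2025) and graph neural networks (Leung and Loupos, 2022).

The second remedy uses double negative controls (Miao, Geng and Tchetgen Tchetgen, 2018; Cui et al., 2024). Egami and Tchetgen Tchetgen (2024) bring this method to networks. Zhang, Fu and Wang (2026), henceforth ZFW, combine both remedies in a Difference-in-Differences framework. Their bridge functions may depend on the entire adjacency matrix, and their negative controls are the treatments of neighbors and of non-neighbors. These network results give root-$n$ inference by assuming that a bridge exists and that the controls are relevant.

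Under homophily the two remedies compete. A non-neighbor's treatment is informative about a unit's trait only because of the network, on which the analyst has already conditioned. How much information is left?

Our contribution is to answer this question up to constants. We derive the relevance of the controls from a model of network formation, and we find that it supports a bias correction of order $k$ at a cost of $\lambda^k/\sqrt n$. A matching lower bound shows that the resulting sawtooth belongs to the problem itself. For example, at degree $n^{1/10}$, network adjustment has error of order $n^{-1/10}$ and the optimal use of negative controls has error of order $n^{-3/10}$. At the larger degree $n^{1/8}$, the optimal error worsens to $n^{-1/4}$. To our knowledge, these are the first minimax rates for negative controls whose relevance arises from network formation. Recent minimax theory under interference (Kandiros, Harshaw and Sävje, 2026) concerns randomized experiments.

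Several ingredients are borrowed. Order-by-order removal of latent-variable bias appears in panel data (Dhaene and Weidner, 2023). Polynomial approximation gives matching bounds in functional estimation (Cai and Low, 2011). Our centering of the adjacency matrix serves the same purpose as the balancing of Li and Wager (2022). Our analysis of the posterior adapts methods for correlations in convex models (Helffer and Sjöstrand, 1994; Funaki and Spohn, 1997).

Section 2 gives the model and the approximate bridge. Section 3 states the upper and lower bounds, Section 4 tabulates them, and Section 5 concludes. Proofs are in the supplementary material.

## 2 Setup and Identification

### 2.1 Setup

Units $1,\dots,n$ form an undirected network $\mathbf A$ without self-links. Write $\mathcal N_i$ for the neighbors of $i$, $B_i=\mathcal N_i\cup\{i\}$, and $R_i$ for the remaining units. Treatments $\mathbf D\in\{0,1\}^n$ arrive between periods 0 and 1 without anticipation. Let $\Delta Y_i(\mathbf d)=Y_{i1}(\mathbf d)-Y_{i0}$. We observe $\mathbf A$, $\mathbf D$ and $\Delta Y_i=\Delta Y_i(\mathbf D)$.

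For an exposure $G_i$ determined by $(\mathbf A,\mathbf D_{\mathcal N_i})$, the estimand is ZFW's average direct effect on the treated in the realized network:
$$\tau=\frac1n\sum_i E\big[\Delta Y_i(1,\mathbf D_{-i})-\Delta Y_i(0,\mathbf D_{-i})\mid G_i=g,D_i=1,\mathbf A\big].$$
Fix $a\in(0,1)$ and put $\lambda=n^a$, $\rho=\lambda/n$ and $J=\lfloor1/(4a)\rfloor$. Fix compact intervals $I\subset\operatorname{int}I'$ and an integer $s_0\ge J+1$.

**Assumption 2.1 (Latent homophily).**

(a) The unobserved $U_i$ are i.i.d. with a smooth density $p$ on $\mathbb R$, supported in $I$. For all $s\ge1$ and $\epsilon\in(0,1)$, $|p^{(s)}|\le C_{s,\epsilon}\,p^{1-\epsilon}$.

(b) Given $\mathbf U$, links are independent with probabilities $\ell(U_i,U_j)$, where $\ell=\rho e^\eta/(1+\rho e^\eta)$. The function $\eta$ is smooth and symmetric on $\mathbb R^2$. Its partial derivatives satisfy $\eta_1>0$ and $\eta_{12}>0$ on $I'\times I'$.

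The standard bump density satisfies (a). In (b), $\eta_1>0$ makes degrees informative about traits, and $\eta_{12}>0$ expresses homophily. We call $\eta$ *squared-distance* if on $I'\times I'$
$$\eta(u,v)=b(u)+b(v)-\beta(u-v)^2/2,$$
or equivalently if $\eta_{12}$ is constant there. An example is the inner-product model $\eta=\beta uv$ on a positive interval.

**Assumption 2.2 (Selection and overlap).** Given $(\mathbf U,\mathbf A)$, the $D_i$ are independent Bernoulli variables with means $\pi(U_i)$. On $I'$ the odds are $\Omega(u)=\pi(u)/(1-\pi(u))=e^{\alpha+\gamma u}$, with $\gamma>0$. In the realized network, $P(G_i=g,D_i=1\mid\mathbf A)\ge c_0>0$ for all $i$.

The last condition holds for a constant exposure. It also holds for the exposure "at least one treated neighbor" when no unit is isolated.

**Assumption 2.3 (Outcomes).**

(a) $\Delta Y_i(\mathbf d)$ lies in $[-1,1]$ and depends on $\mathbf d$ only through $\mathbf d_{B_i}$. For each $i$ separately, $(\Delta Y_i(\mathbf d))_{\mathbf d}\perp\mathbf D\mid\mathbf U,\mathbf A$.

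(b) $E[\Delta Y_i(\mathbf d)\mid\mathbf U,\mathbf A]=\mu_i(\mathbf d_{B_i},U_i)$, where $|\partial_u^s\mu_i|\le1$ on $\mathbb R$ for $0\le s\le s_0$.

(c) $\operatorname{Cov}(\Delta\mathbf Y\mid\mathbf U,\mathbf D,\mathbf A)$ has operator norm at most 2.

The unknown $\mu_i$ may depend arbitrarily on $i$ and $\mathbf A$. This is the flexibility that graph neural networks are meant to supply. Part (c) allows weakly dependent errors. Let $\mathcal M$ be the class of outcome laws satisfying Assumption 2.3.

All results hold for large $n$ and every $\mathbf A$ in a set $\mathcal A_n$ with $P(\mathbf A\in\mathcal A_n)\to1$, defined in Lemma B.1. Outside that lemma, probabilities are conditional on $\mathbf A$. Constants $c,C$ depend only on the fixed quantities in the assumptions. We treat $(\lambda,p,\eta,\alpha,\gamma)$ as known, which strengthens the lower bounds. Appendix C removes the knowledge of $(\alpha,\gamma)$.

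### 2.2 Identification challenge

Take $W_i=\mathbf D_{\mathcal N_i}$ and $Z_i=\mathbf D_{R_i}$. By Assumptions 2.2 and 2.3(a), the latent parallel trends and negative control conditions of ZFW hold. Their treatment bridge would have to satisfy
$$E[q(Z_i,\mathbf A)\mid G_i=g,D_i=0,\mathbf U]=\Omega(U_i).$$
The left side is a function of $\mathbf U_{R_i}$, and $U_i$ is not. Hence there is no solution.

Some relevance survives once the other units' traits are integrated out. Informally, the network determines $U_i$ to within $\lambda^{-1/2}$. A unit change in $U_i$ moves the posterior of each neighbor by $\lambda^{-1}$, and that of each friend of a friend by $\lambda^{-2}$. The number of treated friends of friends therefore has slope of order one in $U_i$ and standard deviation of order $\lambda$.

The choice of summary matters. The treated share among all non-neighbors, used in ZFW's application, is determined by $\mathbf D_{B_i}$ and the single number $\sum_lD_l$. It discards this unit-specific signal.

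### 2.3 Approximate identification with negative controls

Let $\hat U_j$ minimize $\big|(n-1)\int\ell(u,v)p(v)\,dv-|\mathcal N_j|\big|$ over $u\in I$. Let $\hat{\mathbf P}$ have off-diagonal entries $\ell(\hat U_j,\hat U_l)$ and zero diagonal.

Lemma B.2 constructs an explicit log-concave law $Q$ within total variation $n^{-4}$ of the posterior of $\mathbf U$. We also write $Q$ for the induced law of $(\mathbf U,\mathbf D)$. Define
$$M_{il}=\mathbf 1\{l\in R_i\}\big[(\mathbf A-\hat{\mathbf P})^2\big]_{il},\qquad \zeta_l=D_l-E_QD_l,\qquad \prod_{l}(1+tM_{il}\zeta_l)=\sum_{m\ge0}t^mZ_{im}.$$
Thus $Z_{i0}=1$, and $Z_{i1}$ is a centered count of treated friends of friends.

Let $\nu_i$ be the $Q$-law of $U_i$ given $\mathbf D_{\mathcal N_i}$, $D_i=0$ and $U_i\in I'$. Let $\phi_{ik}$ be its monic orthogonal polynomial of degree $k$. The *bridge of order $k$* is
$$q_i=\sum_{m=0}^kc_{im}(\mathbf D_{\mathcal N_i})Z_{im},$$
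with coefficients chosen so that
$$E_Q[q_i\mid U_i=u,\mathbf D_{\mathcal N_i}]=\Omega(u)\quad\text{at the }k+1\text{ zeros of }\phi_{i,k+1}.\tag{1}$$
The bridge of order zero uses no negative control exposure. With $\omega_i=\mathbf 1\{G_i=g\}/P(G_i=g,D_i=1)$, put
$$\hat\tau_k=\frac1n\sum_i\omega_i\{D_i-(1-D_i)q_i\}\Delta Y_i .$$

**Theorem 1.** *Under Assumptions 2.1–2.3, for $0\le k\le J$, equation (1) has a unique solution and $|E\hat\tau_k-\tau|\le C\lambda^{-(k+1)}$.*

Each order removes a full factor of $\lambda$ from the bias. The proof is in Appendix A.1.

## 3 Estimation and Optimality

### 3.1 The bridge estimator

The weights of different units are built from overlapping sets of treatments, and interference within neighborhoods is unrestricted. Even so, for $k\ge1$ the variance bound has the order it would have for independent units.

**Theorem 2.** *Under Assumptions 2.1–2.3, for $0\le k\le J$,*
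$$\sup_{\mathcal M}E|\hat\tau_k-\tau|\le C\big(\lambda^{-(k+1)}+\lambda^k/\sqrt n+\sqrt{\lambda/n}\big).$$
*In particular, $\hat\tau_J$ has error $O(r_n)$, where*
$$r_n=\lambda^{-(J+1)}+\lambda^J/\sqrt n+\sqrt{\lambda/n}.$$
*For every $a\le1/2$, $r_n\le3n^{-1/4}$.*

The proof is in Appendix A.2.

### 3.2 Lower bounds

Let $\mathcal R_n(\mathcal M)=\inf_{\hat\tau}\sup_{\mathcal M}E|\hat\tau-\tau|$, where the infimum is over all functions of $(\mathbf A,\mathbf D,\Delta\mathbf Y)$. This includes every doubly robust estimator and every neural architecture.

**Theorem 3.** *Under Assumptions 2.1 and 2.2, suppose that $\eta$ is squared-distance or that $a\ge1/6$. Then*
$$c\,r_n\le\mathcal R_n(\mathcal M)\le C\,r_n .$$

The proof is in Appendix A.3. For every admissible $\eta$, the worst rate over $a\le1/2$ is therefore exactly $n^{-1/4}$. The term $\sqrt{\lambda/n}$ is a cost of arbitrary interference, of the kind studied by Sävje, Aronow and Hudgens (2021). The other two terms are the cost of homophily.

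The outcomes simulated by ZFW also depend on the neighbors' mean confounder $\bar U_i=|\mathcal N_i|^{-1}\sum_{j\in\mathcal N_i}U_j$. Let $\mathcal M^+$ be defined as $\mathcal M$, but with regressions $\mu_i(\mathbf d_{B_i},U_i,\bar U_i)$ whose partial derivatives of orders $0,\dots,s_0$ are bounded by one.

**Theorem 4.** *Under Assumptions 2.1 and 2.2 with squared-distance $\eta$,*
$$\mathcal R_n(\mathcal M^+)\asymp\lambda^{-1}+\sqrt{\lambda/n},$$
*and $\hat\tau_0$ attains this rate.*

The neighbors' traits essentially screen $U_i$ off from the rest of the network. Once their mean may enter the outcome, the whole gain from negative controls disappears. The proof is in Appendix A.4.

## 4 Numerical illustration

Table 1 evaluates the theorems for squared-distance $\eta$. An entry $x$ means a minimax error of order $n^{-x}$. The exponents are linear in $a$ between adjacent columns.

**Table 1. Minimax exponents at degree $n^a$**

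| $a$ | 1/16 | 1/14 | 1/12 | 1/10 | 1/8 | 1/6 | 1/4 | 1/3 | 1/2 |
|---|---|---|---|---|---|---|---|---|---|
| $\mathcal M$ | 1/4 | 2/7 | 1/4 | 3/10 | 1/4 | 1/3 | 1/4 | 1/3 | 1/4 |
| $\mathcal M^+$ | 1/16 | 1/14 | 1/12 | 1/10 | 1/8 | 1/6 | 1/4 | 1/3 | 1/4 |

More links reduce the residual confounding, but they also weaken the negative controls. In the first row these two effects alternate in dominance. The negative controls improve on $\hat\tau_0$ exactly when $a<1/4$.

## 5 Conclusion

Under latent homophily, other units' treatments are valid but weak negative controls. Used to the right order, they give an error of $O(n^{-1/4})$ at every polynomial degree up to $\sqrt n$. This gain requires that neighbors' traits stay out of the outcome equation.

The results have limits. The trait is scalar and the link model is known. We do not study computation, limit distributions or indirect effects. The confounding lower bounds use dependent errors that are ignorable unit by unit, as in ZFW's identification conditions, and we have not proved them for independent errors. For general $\eta$ and $a<1/6$, the sharpness of Theorem 2 remains open.

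---

# Supplementary Material

Fix a smooth compactly supported $\kappa$ equal to one on $I'$, and extend the odds to $\mathbb R$ by $\Omega(u)=\exp\{\alpha+\gamma u\kappa(u)\}$. For $\mathbf U\notin I^n$, set $\Delta Y_i(\mathbf d)=\mu_i$. Matrix norms are spectral unless marked. The norm $\|\cdot\|_{L^b}$ refers to $Q$, for any fixed $b<\infty$. The lemmas in Appendix B do not rely on Appendix A.

## A Proofs

We use two facts about $\phi_k=\phi_{ik}$ and $\nu=\nu_i$. The zeros $x_1,\dots,x_k$ of $\phi_k$ are distinct and lie in $I'$. Subtracting from $f$ its interpolating polynomial at these zeros gives
$$\int\phi_kf\,d\nu=\int\phi_k(u)^2\,f[x_1,\dots,x_k,u]\,d\nu(u),\tag{A.1}$$
where the divided difference equals $f^{(k)}(x)/k!$ for some $x\in I'$. Also,
$$c\lambda^{-k}\le\int\phi_k^2\,d\nu\le C\lambda^{-k}.\tag{A.2}$$
The upper bound follows from Lemma B.2(c), because $\phi_k$ has the least norm among monic polynomials of degree $k$.

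For the lower bound, the potential of $U_i$ given $(\mathbf U_{-i},\mathbf D)$ has second derivative at most $C\lambda$. Its density is thus at most $C\sqrt\lambda$, and so is that of $\nu$. With $\nu$-probability at least $1/2$, the point $u$ is then at distance at least $c\lambda^{-1/2}$ from every zero.

### A.1 Proof of Theorem 1

Conditional independence of the treatments gives
$$E_Q[\omega_iD_i\,\mu_i(0,\mathbf D_{\mathcal N_i},U_i)]=E_Q[\omega_i(1-D_i)\Omega(U_i)\mu_i].$$
We show below that $|q_i|\le C\lambda^{2k}\le C\sqrt n$. Replacing $P$ by $Q$ then yields
$$E\hat\tau_k-\tau=\frac1n\sum_iE_Q\big[\omega_i(1-D_i)\{\Omega(U_i)-q_i\}\mu_i\big]+O(n^{-3}).\tag{A.3}$$
Condition on $\mathbf D_{B_i}$ with $D_i=0$. The event $U_i\notin I'$ has exponentially small probability by Lemma B.2(c).

*Order zero.* Here $q_i=\Omega(\int u\,d\nu)$, so Taylor's formula gives $E_Q[\Omega(U_i)-q_i\mid\mathbf D_{B_i}]=O(1/\lambda)$. By (B.3), the conditional covariance of $\Omega(U_i)$ and $\mu_i$ is also $O(1/\lambda)$. The bias is therefore $O(1/\lambda)$. This argument applies to $\mathcal M^+$ as well.

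*Order $k\ge1$.* Now $a\le1/4$. Take $F$ and $K_r$ from Lemma B.4, and put $u_0=\hat U_i$. Define $\tilde Z_m$ by the formal series
$$\sum_mt^m\tilde Z_m=F(t,u_0)^{-1}\sum_mt^mZ_{im}.$$
This is an invertible triangular change of coefficients. The function $f_m(u)=E_Q[\tilde Z_m\mid U_i=u,\mathbf D_{\mathcal N_i}]$ is the coefficient of $t^m$ in $\exp\sum_rt^r\{K_r(u)-K_r(u_0)\}$.

By Lemma B.4(a), $z=K_1(u)-K_1(u_0)$ is a change of variable on $I'$. Both it and its inverse have bounded derivatives of every fixed order, and
$$f_m=z^m/m!+O(\lambda^{-1/2})\quad\text{in }C^{2k+2}(I').$$
Write $q_i=\sum_{m\le k}\tilde c_m\tilde Z_m$, and express (1) through divided differences in $z$ of orders $0,\dots,k$. The coefficient matrix is within $o(1)$ of a bounded triangular matrix with diagonal $1/m!$. The right side is bounded. Hence the solution is unique and $|\tilde c_m|\le C$.

By (B.1), $|Z_{im}|\le C\lambda^{2m}$. The same bound holds for the $m$th coefficients of $F$ and $1/F$, so $|q_i|\le C\lambda^{2k}$. Lemma B.4(b) also gives
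$$\|c_{im}\|_{L^b}\le C\lambda^{(k-m)/2}.\tag{A.4}$$

By (1), $\Omega-\sum_m\tilde c_mf_m=\phi_{k+1}h$, where $h$ is a divided difference of the left side and is bounded in $C^{k+1}(I')$. Equations (A.1) and (A.2) give
$$\Big|\int\phi_{k+1}\,h\mu_i\,d\nu\Big|\le C\lambda^{-(k+1)}.$$
Insert this in (A.3). ∎

### A.2 Proof of Theorem 2

Since $|\hat\tau_k|\le C\sqrt n$, it suffices to prove $\operatorname{Var}_Q(n\hat\tau_k)\le Cn(\lambda^{2k}+\lambda)$. All expectations here are under $Q$.

Let $T$ be $n\hat\tau_k$ with $\Delta Y_i$ replaced by $\mu_i$. By (A.4) and Lemma B.4(b), $Eq_i^2\le C\lambda^{2k}$. Assumption 2.3(c) then gives $E(n\hat\tau_k-T)^2\le Cn\lambda^{2k}$. Write
$$T=\sum_{m\le k}T_m,\qquad T_m=\sum_ib_{im}Z_{im}.$$
Given $\mathbf U$, each $b_{im}$ is a function of $\mathbf D_{B_i}$. It satisfies the bound (A.4).

*Step 1: linear combinations of the $Z_{im}$.* Switching $D_l$ from 0 to 1 changes $Z_{im}$ by
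$$\sum_{r=1}^m(-\zeta_l)^{r-1}M_{il}^r\,Z_{i,m-r}.$$
By (B.1), the matrix $(M_{il}^r)$ has norm at most $C\lambda^r$. For any vector $x$ determined by $\mathbf U$, the Efron–Stein inequality therefore gives
$$\operatorname{Var}\Big(\sum_ix_iZ_{im}\,\Big|\,\mathbf U\Big)\le\sum_ix_i^2V_{im},\qquad V_{im}=C\sum_{r=1}^m\lambda^{2r}E[Z_{i,m-r}^2\mid\mathbf U].\tag{A.5}$$
Lemma B.4(b) shows that $\|V_{im}\|_{L^b}\le C\lambda^{2m}$.

*Step 2: variance given $\mathbf U$.* Expand $b_{im}$ and $Z_{im}$ in the orthonormal basis of products of standardized treatments. Their coefficients are $\hat b_i(S)$ for $S\subset B_i$, and $\hat z_i(S')$ for $S'\subset R_i$ with $|S'|\le m$.

A nonempty $S$ lies in at most $C\lambda$ of the sets $B_i$. By Cauchy–Schwarz,
$$\sum_{S\ne\emptyset}\Big(\sum_i\hat b_i(S)\hat z_i(\emptyset)\Big)^2\le C\lambda\sum_iE[b_{im}^2\mid\mathbf U]\,E[Z_{im}\mid\mathbf U]^2.\tag{A.6}$$
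The expectation of the right side is at most $Cn\lambda^{k+1}$. This bounds $E\operatorname{Var}(T_0\mid\mathbf U)$ for every $a$.

Let $m\ge1$. Then $m_0=m+\max_{i\ne j}|B_i\cap B_j|$ is bounded. Split $b_{im}$ into its parts of degree above $m_0$ and at most $m_0$.

A basis element of the high part of $b_{im}Z_{im}$ has more than $m_0$ indices in $B_i$. A basis element of $b_{jm}Z_{jm}$, for $j\ne i$, has at most $m_0$ indices there. The high parts are thus orthogonal across units. They contribute at most $\sum_iE[b_{im}^2\mid\mathbf U]E[Z_{im}^2\mid\mathbf U]$, whose expectation is at most $Cn\lambda^{k+m}$.

In the low part, each index set has at most $2^{m_0+m}$ splittings into $S$ and $S'$. The conditional variance is therefore at most
$$C\sum_{(S,S')\ne(\emptyset,\emptyset)}\Big(\sum_i\hat b_i(S)\hat z_i(S')\Big)^2.$$
The terms with $S'=\emptyset$ are covered by (A.6). For the others, apply (A.5) with $x_i=\hat b_i(S)$ and sum over $S$. This gives $\sum_iE[b_{im}^2\mid\mathbf U]V_{im}$, with expectation at most $Cn\lambda^{k+m}$. Altogether,
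$$E\operatorname{Var}(T\mid\mathbf U)\le Cn(\lambda^{2k}+\lambda).$$

*Step 3: variance over $\mathbf U$.* We have
$$\partial_lE[T\mid\mathbf U]=E[\partial_lT\mid\mathbf U]+\operatorname{Cov}\Big(T,\frac{\pi'(U_l)(D_l-\pi(U_l))}{\pi(U_l)(1-\pi(U_l))}\,\Big|\,\mathbf U\Big).$$
By Bessel's inequality, the squared covariances sum to at most $C\operatorname{Var}(T\mid\mathbf U)$. Also $\sum_lE(\partial_lT)^2\le Cn\lambda^{2k}$. The Poincaré inequality (B.3) completes the proof.

For $k=0$ the argument also covers $\mathcal M^+$. Indeed $\sum_{i\in\mathcal N_l}|\mathcal N_i|^{-1}\le C$, so $\partial_lT$ remains bounded. ∎

### A.3 Proof of Theorem 3

*Step 1: interference.* Degrees lie between $c\lambda$ and $C\lambda$. Deleting a small fixed fraction of the vertices therefore leaves at least half of the edges. A greedy choice thus gives of order $n/\lambda$ disjoint stars, each with of order $\lambda$ leaves.

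For a star with center $j$, choose $d_j^*\in\{0,1\}$ so that
$$w_j=\frac1n\sum_{\text{leaves }i}P(D_j=d_j^*\mid G_i=g,D_i=1)\ge c\lambda/n.$$
Give its leaves the outcomes $\sigma_jd_i\mathbf 1\{d_j=d_j^*\}$, with independent fair signs $\sigma_j$. All other outcomes are zero. Then $\tau=\sum_j\sigma_jw_j$.

The data contain no information on $\sigma_j$ when $D_j\ne d_j^*$, an event of probability at least $c$. By Khintchine's inequality, the Bayes risk is at least
$$E\Big|\sum_{j:D_j\ne d_j^*}\sigma_jw_j\Big|\ge c\sqrt{\lambda/n}.$$
This proves the theorem for $a\ge1/3$.

*Step 2: a least favorable regression.* Let $a<1/3$ and $1\le k\le J+1$. Assume that $k=1$ or that $\eta$ is squared-distance. We prove
$$\mathcal R_n(\mathcal M)\ge c\min\{\lambda^{-k},\lambda^k/\sqrt n\}.\tag{A.7}$$
Take $\mu_i=-\delta(1-d_i)\phi_{ik}(u)\kappa(u)$. The zeros of $\phi_{ik}$ lie in $I'$, so this function is admissible in Lemma B.5 when $\delta$ is below a small constant. Its effect is
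$$\tau=\frac\delta n\sum_iE_Q\big[\omega_i(1-D_i)\,(\Omega\phi_{ik}\kappa)(U_i)\big]+O(\delta n^{-4})\ge c\delta\lambda^{-k}.$$
Here we used (A.1), (A.2) and $\Omega^{(k)}=\gamma^k\Omega\ge c$ on $I'$.

*Step 3: the treatments barely predict it.* Fix $\mathbf D_{B_i}$ with $D_i=0$. Define the bounded function $e(\mathbf D_{R_i})=E_Q[(\phi_{ik}\kappa)(U_i)\mid\mathbf D]$, and put
$$h(u)=E_Q[e\mid U_i=u,\mathbf D_{B_i}],\qquad v(u)=E_Q[e^2\mid U_i=u,\mathbf D_{B_i}],\qquad\bar v=E_Q[e^2\mid\mathbf D_{B_i}].$$
Apply Lemma B.3 with $g_l$ equal to the negative log-likelihood of $D_l$ for $l\in\mathcal N_i$, and zero otherwise. Let $P_l(u)=\pi(X_l(u))$ for $l\in R_i$. The chain rule gives
$$\|P^{(s)}(u)\|_2\le C\epsilon_s\quad(1\le s\le k),\qquad \epsilon_s=\lambda^{-s}+n^{-1/2}.$$

The mean of $e$ under independent Bernoulli$(P_l)$ treatments is multilinear in $P$. Its derivative in distinct coordinates $l_1,\dots,l_m$ is
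$$E_P\Big[e\prod_{j\le m}\frac{D_{l_j}-P_{l_j}}{P_{l_j}(1-P_{l_j})}\Big].$$
By Bessel's inequality, the $m$th derivative tensor has Hilbert–Schmidt norm at most $C(E_Pe^2)^{1/2}$. Since $\epsilon_s\epsilon_{s'}\le C\epsilon_{s+s'}$, the chain rule and Jensen's inequality yield
$$|h^{(k)}(u)|\le C\epsilon_k\,v(u)^{1/2}.$$

Next, $v'(u)=E[e^2\Xi]$, where $\Xi=\sum_lP_l'(D_l-P_l)/\{P_l(1-P_l)\}$. Given $X$, the variable $\Xi$ is sub-Gaussian with variance proxy $C\lambda^{-2}$. Splitting at $|\Xi|=1$ gives $|v'|\le v+Ce^{-c\lambda}$. By Grönwall's inequality, $\sup_{I'}v\le C(\bar v+e^{-c\lambda})$.

Now $\bar v=E_Q[(\phi_{ik}\kappa h)(U_i)\mid\mathbf D_{B_i}]$. Equations (A.1) and (A.2) give
$$\bar v\le C\lambda^{-k}\epsilon_k(\bar v+e^{-c\lambda})^{1/2}+Ce^{-c\lambda}.$$
Thus $\bar v\le C\lambda^{-2k}\epsilon_k^2$, and
$$\sum_iE_Q\big(E_Q[\mu_i\mid\mathbf D]\big)^2\le C\delta^2(n\lambda^{-4k}+1).$$
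Lemma B.5 with $\delta=c\min\{1,\lambda^{2k}/\sqrt n\}$ proves (A.7).

*Step 4: choice of order.* For squared-distance $\eta$, taking $k=J+1$ gives $\lambda^{-(J+1)}$. If $J\ge1$, taking $k=J$ gives $\lambda^J/\sqrt n$. For general $\eta$ and $1/6\le a<1/3$, we have $r_n\asymp\min\{\lambda^{-1},\lambda/\sqrt n\}$, so $k=1$ suffices. Combine these bounds with Step 1 and Theorem 2. ∎

### A.4 Proof of Theorem 4

The upper bound was proved in A.1 and A.2.

For the lower bound, let $s_i$ be the derivative in $u_i$ of the log density of $Q(\cdot\mid\mathbf D)$. Then $E_Q[s_i\mid\mathbf D]=0$. Since $s_i$ is $C\lambda$-Lipschitz, (B.3) gives $E_Qs_i^4\le C\lambda^2$.

Put $f(u,v)=\kappa(v)\ell(u,v)\eta_1(u,v)$. The function $\eta_1$ is affine in its second argument on $I'\times I'$. Hence, on the event $\mathbf U\in\mathcal K\cap I^n$ of Lemma B.2,
$$s_i=|\mathcal N_i|\,\eta_1(U_i,\bar U_i)-\sum_{l\ne i}f(U_i,U_l)+\frac{p'(U_i)}{p(U_i)+n^{-20}}+\gamma\{D_i-\pi(U_i)\}.$$
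Define
$$m_i(u,\bar u)=\frac{\kappa(u)\kappa(\bar u)}{\lambda}\Big\{|\mathcal N_i|\,\eta_1(u,\bar u)-\sum_{l\ne i}E_Qf(u,U_l)+\frac{p'(u)}{p(u)+n^{-20}}-\gamma\pi(u)\Big\}.$$
This function and its derivatives of each fixed order are bounded.

Let $\Xi(u)=\sum_{l\ne i}\{f(u,U_l)-E_Qf(u,U_l)\}$. By (B.3), both $\Xi(u)$ and $\Xi'(u)$ have variance at most $Cn\rho^2/\lambda=C\lambda/n$. Also $\sup_I\Xi^2\le C\int_I(\Xi^2+\Xi'^2)$. The complement of $\mathcal K\cap I^n$ has probability at most $n^{-4}$, so
$$E_Q\big\{m_i(U_i,\bar U_i)-(s_i-\gamma D_i)/\lambda\big\}^2\le C/(n\lambda).$$

Take $\mu_i=\delta(1-d_i)m_i$ with a small constant $\delta$. Then $\sum_iE_Q(E_Q[\mu_i\mid\mathbf D])^2\le C/\lambda$, whereas
$$\tau=-\frac\delta n\sum_iE[\omega_iD_im_i]=\frac{\delta\gamma}{\lambda}+O\big((n\lambda)^{-1/2}\big)\ge\frac c\lambda .$$
Lemma B.5 and Step 1 of A.3 finish the proof. ∎

## B Lemmas

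Let $v_{jl}=-A_{jl}\eta+\log(1+\rho e^\eta)$, and let $\mathbf H$ be the Hessian of $\sum_{j<l}v_{jl}(u_j,u_l)$ at $\hat{\mathbf U}$. Put $\boldsymbol\Gamma=\mathbf A+\rho\mathbf 1\mathbf 1^\top$. On $I'\times I'$, each derivative of $v_{jl}$ is $O(\Gamma_{jl})$. Let $P^\circ$ be the model in which $p$ is replaced by the density proportional to $(p+n^{-20})\mathbf 1_{I'}$.

**Lemma B.1.** *With probability tending to one, $\mathbf A$ has the following properties, which define $\mathcal A_n$.*

*(a) All degrees lie in $[c\lambda,C\lambda]$. If $a<1/2$, any two units have at most $C$ common neighbors.*

*(b) $\|\mathbf A-\hat{\mathbf P}\|\le C\sqrt\lambda$.*

*(c) $\mathbf H=\boldsymbol\Lambda-\bar{\mathbf S}+\mathbf L\succeq c\lambda\,\mathrm{Id}$. Here $\boldsymbol\Lambda$ is diagonal with entries in $[c\lambda,C\lambda]$, $|L_{jl}|\le C\rho$, $\bar S_{jl}=(A_{jl}-\hat P_{jl})\eta_{12}(\hat U_j,\hat U_l)$, and $\|\bar{\mathbf S}\|\le C\sqrt{\lambda\log n}$.*

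*(d) $P(\|\mathbf U-\hat{\mathbf U}\|_\infty>C\sqrt{\log n/\lambda}\mid\mathbf A)\le n^{-10}$. The posteriors of $\mathbf U$ under $P$ and $P^\circ$ are within total variation $n^{-10}$.*

**Proof.** Bernstein's inequality gives the degree bounds. The expected degree has derivative of order $\lambda$ in $U_j$. Hence the same inequality gives $\|\mathbf U-\hat{\mathbf U}\|_\infty\le C\sqrt{\log n/\lambda}$ with probability at least $1-n^{-20}$. The joint laws $P$ and $P^\circ$ differ by $O(n^{-19})$ in total variation. Markov's inequality now gives (d).

Two units have $m$ or more common neighbors with probability at most $(C\lambda^2/n)^m$. A union bound completes (a).

Let $\mathbf P=E[\mathbf A\mid\mathbf U]$. Theorem 5.2 of Lei and Rinaldo (2015) states that independent links with probabilities $O(\lambda/n)$, where $\lambda\ge\log n$, satisfy $\|\mathbf A-\mathbf P\|\le C\sqrt\lambda$ with probability tending to one. By Hoeffding's inequality, every row sum of $\mathbf P$ is within $C\rho\sqrt{n\log n}\le\sqrt\lambda$ of its mean given $U_j$. Thus $\|\hat{\mathbf U}-\mathbf U\|_2\le C\sqrt{n/\lambda}$. It follows that $\|\hat{\mathbf P}-\mathbf P\|_F\le C\sqrt\lambda$, which proves (b).

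For (c), use
$$\nabla^2v_{jl}=\ell(1-\ell)\nabla\eta\nabla\eta^\top-(A_{jl}-\ell)\nabla^2\eta.$$
At $\mathbf U$, the diagonal and off-diagonal contributions of the second term have norm $O(\sqrt{\lambda\log n})$. This follows from the scalar and matrix Bernstein inequalities (Tropp, 2012). Moving to $\hat{\mathbf U}$ changes them by $O(\lambda\|\hat{\mathbf U}-\mathbf U\|_\infty)$, which has the same order.

The first term has diagonal entries of order $\lambda$ and off-diagonal entries $O(\rho)$. Its quadratic form is at least
$$c\rho\sum_{j<l}(b_{jl}x_j+b_{lj}x_l)^2,\qquad b_{jl}=\eta_1(\hat U_j,\hat U_l).$$
The three linear forms belonging to a triple $j,l,m$ have determinant $b_{jl}b_{lm}b_{mj}+b_{lj}b_{ml}b_{jm}\ge c$. Their squares therefore sum to at least $c(x_j^2+x_l^2+x_m^2)$. Summing over triples bounds the quadratic form below by $c\lambda\|x\|_2^2$. ∎

For $a<1/2$, the entries of $(\mathbf A-\hat{\mathbf P})^2-\mathbf A^2$ are $O(\lambda^2/n)$. Deleting the diagonal of $(\mathbf A-\hat{\mathbf P})^2$ and its bounded entries on edges changes its norm by $O(\lambda)$. Consequently,
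$$M_{il}=(\mathbf A^2)_{il}+O(\lambda^2/n)\ \ (l\in R_i),\qquad|M_{il}|\le C,\qquad\sum_l|M_{il}|\le C\lambda^2,\qquad\|\mathbf M\|\le C\lambda.\tag{B.1}$$

Let $w>0$ be a small constant, fixed to meet finitely many requirements below. The symbol $C_0$ denotes constants that do not depend on $w$. Let $\mathcal K$ be the cube of radius $w$ about $\hat{\mathbf U}$.

**Lemma B.2.** *There is a law $Q\propto e^{-V}$ on $\mathbb R^n$ with the following properties.*

*(a) Its total variation distance from the posterior is at most $n^{-4}$, and $Q(\mathcal K\cap I^n)\ge1-n^{-4}$.*

*(b) $V$ is a sum of pair terms and single-site terms. Their derivatives of each order at least two are $O(\Gamma_{jl})$ and $o(\lambda)$, respectively. Entrywise on $\mathbb R^n$,*
$$|\nabla^2V-\mathbf H|\le C_0w(\lambda\,\mathrm{Id}+\boldsymbol\Gamma).\tag{B.2}$$
*For squared-distance $\eta$, mixed derivatives of the pair terms of order at least three are $O(\rho)$.*

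*(c) Given any value of $\mathbf D_{B_i}$, the variable $U_l-E_QU_l$ has $b$th absolute moment $O(\lambda^{-b/2})$, and $U_l\notin I'$ has probability $O(e^{-c\lambda})$. For $l\ne i$, this remains true given also $U_i=u\in I'$.*

By (B.2), $Q$ has a potential with Hessian between $c\lambda\,\mathrm{Id}$ and $C\lambda\,\mathrm{Id}$. The same holds after conditioning on treatments or on $U_i$. For such laws the Bakry–Émery criterion (Bakry, Gentil and Ledoux, 2014) gives
$$\operatorname{Var}f\le\frac C\lambda E\|\nabla f\|_2^2,\qquad\Pr(|f-Ef|>t)\le2e^{-c\lambda t^2}\ \text{ for 1-Lipschitz }f.\tag{B.3}$$

**Proof.** Take a smooth $\chi_1$ with values in $[-3,3]$ and compactly supported derivative, equal to the identity on $[-2,2]$. Put $\chi(x)=w\chi_1(x/w)$. Require that $I+[-3w,3w]\subset I'$.

In the coordinates $x=u-\hat{\mathbf U}$, write $v_{jl}$ as its quadratic Taylor polynomial plus a remainder. Replace the arguments of the remainder by $\chi(x_j),\chi(x_l)$. Let $V$ be the sum of these modified terms and the terms $-\log\{p(\hat U_j+\chi(x_j))+n^{-20}\}$.

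The modified remainder has second derivatives at most $C_0w\Gamma_{jl}$. By Assumption 2.1(a), the single-site terms have derivatives $O(n^\epsilon)$ for every $\epsilon>0$. For squared-distance $\eta$, the remainder of $\eta$ is a sum of univariate functions. This proves (b).

Let $t\mathcal K$ denote dilation about $\hat{\mathbf U}$. On $2\mathcal K$, the law $Q$ is proportional to the posterior under $P^\circ$. Hence $Q(2\mathcal K)/Q(\mathcal K)\le1+3n^{-10}$. By Prékopa's theorem, $\log Q(t\mathcal K)$ is concave in $t$, so $Q(n^3\mathcal K)/Q(\mathcal K)=1+O(n^{-7})$.

Integration by parts gives
$$n=E_Q\langle x,\nabla V\rangle\ge c\lambda E_Q\|x\|_2^2-C\lambda\sqrt n\,E_Q\|x\|_2.$$
Thus $E_Q\|x\|_2^2\le Cn$ and $Q(n^3\mathcal K)=1-O(n^{-5})$. So $Q(\mathcal K)=1-O(n^{-5})$, and (a) follows from Lemma B.1(d).

For (c), tilt $Q$ by $t$ times the log-likelihood of $\mathbf D_{B_i}$, for $t\in[0,1]$. This log-likelihood is $C\sqrt\lambda$-Lipschitz. The $t$-derivative of the mean of $U_l$ is a covariance, which is $O(\lambda^{-1/2})$ by (B.3).

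Likewise, $\partial_iV$ is $C\sqrt\lambda$-Lipschitz in $\mathbf u_{-i}$. The conditional mean of $U_l$ given $U_i=u$ is therefore $C\lambda^{-1/2}$-Lipschitz in $u$. Finally, (a) and (B.3) place $E_QU_l$ within $C\lambda^{-1/2}$ of $I$. Concentration now gives (c). ∎

For the next two lemmas, let $a<1/2$ and fix $i$. Vectors and matrices are restricted to indices other than $i$. Write $\mathcal N=\mathcal N_i$, $R=R_i$ and
$$\|y\|_*=\lambda^{-1/2}\|y\|_2+\|y_R\|_2+\|y\|_\infty .$$

**Lemma B.3.** *Let $g_l(x,t)$, $|t|\le t_0$, be smooth, with each derivative of positive order bounded uniformly in $l$ and $n$. Put $\Phi(x;u,t)=V(u,x)+\sum_lg_l(x_l,t)$, where $u$ is coordinate $i$. There is a random smooth map $X(u,t)$ whose value at each $(u,t)$ has density proportional to $e^{-\Phi}$. Almost surely, for all $u,t$ and all $r,s\ge1$:*

*(a) $\|\partial_t^rX\|_\infty+\|\partial_u^sX\|_*\le C/\lambda$ and $\|\partial_t^r\partial_u^sX\|_*\le C/\lambda^2$.*

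*(b) For squared-distance $\eta$, $\|\partial_u^sX\|_*\le C\epsilon_s$, where $\epsilon_s=\lambda^{-s}+n^{-1/2}$.*

*(c) $\|(\partial_uX-y^\circ)_R\|_2\le C_0w/\lambda$ for a deterministic $y^\circ$ with $y_l^\circ\asymp(\mathbf A^2)_{il}/\lambda^2$. The implied constants do not depend on $w$.*

*The constants in (a) and (b) may depend on $r$ and $s$.*

**Proof.** *Step 1: matrix bounds.* In each of the norms $\|\cdot\|_2$, $\|\cdot\|_\infty$ and $\|\cdot\|_*$, we claim
$$\|\boldsymbol\Gamma y\|\le C_0\lambda\|y\|,\qquad\|\mathbf H^{-1}b\|\le C_0\|b\|/\lambda.\tag{B.4}$$
The block $\mathbf A_{R\mathcal N}$ has row sums $O(1)$ and column sums $O(\lambda)$. Also $\rho\sqrt{n\lambda}\le\sqrt\lambda$. Hence $\|\boldsymbol\Gamma_{R\mathcal N}\|\le C_0\sqrt\lambda$, and the first inequality follows.

The second inequality holds in $\ell^2$ by Lemma B.1(c). For $\ell^\infty$, note that
$$\|(\boldsymbol\Lambda^{-1}\bar{\mathbf S})^m\|_{\infty\to\infty}\le\min\big\{C_0^m,\ \sqrt n\,(C_0\log n/\lambda)^{m/2}\big\}.$$
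Because $\lambda=n^a$, these bounds have a bounded sum over $m$. So $\|(\boldsymbol\Lambda-\bar{\mathbf S})^{-1}\|_{\infty\to\infty}\le C_0/\lambda$. For $y=\mathbf H^{-1}b$, we also have $\|\mathbf Ly\|_\infty\le C_0\rho\sqrt n\|y\|_2\le C_0\|b\|_\infty$. This proves the $\ell^\infty$ bound. The identity $y_R=(\mathbf H_{RR})^{-1}(b_R-\mathbf H_{R\mathcal N}y_{\mathcal N})$ then gives the bound in $\|\cdot\|_*$.

*Step 2: the coupling.* Using one Brownian motion $\mathsf B$ for all $(u,t)$, solve
$$dX_\sigma=-\mathbf H^{-1}\nabla\Phi(X_\sigma;u,t)\,d\sigma+\sqrt2\,\mathbf H^{-1/2}d\mathsf B_\sigma,\qquad X_0=\hat{\mathbf U}_{-i}.$$
By (B.2) and (B.4), $\mathbf H^{-1}\nabla^2\Phi=\mathrm{Id}+\mathbf K$, where $\|\mathbf K\|\le C_0w\le1/2$ in all three norms. The flow is thus contractive, and $X_\sigma$ converges in law to its invariant density, which is proportional to $e^{-\Phi}$.

The noise is additive, so $X_\sigma$ is smooth in $(u,t)$. Each derivative $y=\partial_t^r\partial_u^sX_\sigma$ of positive order solves
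$$\dot y=-y-\mathbf Ky-\mathbf H^{-1}b,\qquad y(0)=0.$$
Hence $\sup_\sigma\|y\|\le(C_0/\lambda)\sup_\sigma\|b\|$. The source $b$ is a finite sum of terms $\partial_t^{r'}\partial_u^{s'}\nabla^{m+1}\Phi[y_1,\dots,y_m]$, where the $y_j$ are derivatives of $X_\sigma$ of lower order. Three types are nonzero.

1. If $r'=s'=0$, then $m\ge2$. The term has norm at most $C\lambda\|y_1\|\prod_{j\ge2}\|y_j\|_\infty$, and any factor may serve as $y_1$.
2. If $s'\ge1$ and $r'=0$, entry $l$ is at most $C\Gamma_{il}\prod_j|y_{j,l}|$. The $*$-norm is at most $C\prod_j\|y_j\|_\infty$.
3. If $r'\ge1$ and $s'=0$, entry $l$ is at most $C\prod_j|y_{j,l}|$.

Induction on the order first gives $\|y\|_\infty\le C/\lambda$ for all derivatives. If $s\ge1$, each term of type 1 or 3 has a factor with a $u$-derivative. Measuring that factor in $\|\cdot\|_*$ bounds the term by $C/\lambda$, and induction gives $\|y\|_*\le C/\lambda$. If also $r\ge1$, terms of type 2 have $m\ge1$, so they too are $O(1/\lambda)$. This proves (a) for $X_\sigma$.

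For (b), let $s\ge2$. By Lemma B.2(b), $\Gamma_{il}$ can be replaced by $\rho$ in type 2. Such terms then have $*$-norm $O(\lambda/\sqrt n)$. By induction, terms of type 1 are $O(\lambda\epsilon_s)$. This proves (b).

*Step 3: the first derivative.* Let $h=(H_{li})_{l\ne i}$. For $y=\partial_uX_\sigma$, (B.2) gives $\|b-h\|_*\le C_0w$. Therefore
$$\|y+(1-e^{-\sigma})\mathbf H^{-1}h\|_*\le C_0w/\lambda.$$
Put $S_{jl}=A_{jl}\eta_{12}(\hat U_j,\hat U_l)$, and define
$$y'=\boldsymbol\Lambda^{-1}(S_{li})_{l\ne i},\qquad y^\circ=\boldsymbol\Lambda^{-1}\mathbf Sy'.$$
Then $y'_R=0$ and $y_l^\circ\asymp(\mathbf A^2)_{il}/\lambda^2$. Both vectors have bounded $\ell^1$ norm, and $\|y^\circ\|_2\le C_0/\lambda$.

The matrices $\mathbf S-\bar{\mathbf S}$ and $\mathbf L$ have entries $O(\rho)$. Thus $\mathbf H(y'+y^\circ)+h$ equals $-\bar{\mathbf S}y^\circ$ plus a vector with entries $O(\rho)$. It follows that
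$$\|y'+y^\circ+\mathbf H^{-1}h\|_2\le C_0\big(\lambda^{-3/2}\sqrt{\log n}+n^{-1/2}\big)=o(1/\lambda).$$

Finally, for fixed $n$, the derivative bounds and the convergence of $X_\sigma(0,0)$ in law make the maps $X_\sigma$ tight in $C^\infty$ on compact sets. Any weak limit as $\sigma\to\infty$ has the stated marginals and bounds. ∎

**Lemma B.4.** *Let $F(t,u)=\sum_mt^mE_Q[Z_{im}\mid U_i=u,\mathbf D_{\mathcal N}]$, and write $\log F=\sum_{r\ge1}t^rK_r(u)$.*

*(a) For fixed $r,s\ge1$, $|K_r^{(s)}|\le C$ on $\mathbb R$. On $I'$, we have $K_1'\ge c$, and $|K_r^{(s)}|\le C\lambda^{-1/2}$ for $r\ge2$.*

*(b) $\|Z_{im}\|_{L^b}\le C\lambda^m$. Both $E_Q[Z_{im}\mid\mathbf U]$ and the coefficient of $t^m$ in $1/F(t,\hat U_i)$ have $L^b$ norm at most $C\lambda^{m/2}$.*

**Proof.** Put $\xi_l(x)=\pi(x)-E_QD_l$. In Lemma B.3, let $g_l$ be the negative log-likelihood of $D_l$ for $l\in\mathcal N$. For $l\in R$, let $g_l=-\log(1+tM_{il}\xi_l)$, with $t_0$ a small constant. Then
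$$\partial_t\log F(t,u)=E\sum_{l\in R}\psi_l(X_l(u,t),t),\qquad\psi_l=\frac{M_{il}\xi_l}{1+tM_{il}\xi_l}.$$
Apply $\partial_t^{r-1}\partial_u^s$ at $t=0$. Derivatives of $\psi_l$ are $O(|M_{il}|)$, and row $i$ of $\mathbf M$ has $\ell^2$ norm $O(\lambda)$.

Each resulting product of derivatives of $X$ contains a $u$-derivative. Its $\ell^2(R)$ norm is thus $O(1/\lambda)$, which proves the first claim. This norm is $O(\lambda^{-2})$ unless the product is the single factor $\partial_u^sX$.

The coefficient of that single factor is a constant times $\partial_x(M_{il}\xi_l)^r$. For $r\ge2$ and $u\in I'$, Lemma B.2(c) bounds its contribution by
$$\frac C\lambda\Big(\sum_lM_{il}^2\,E\xi_l(X_l)^2\Big)^{1/2}\le C\lambda^{-1/2}.$$

Lemma B.2(c) also gives $E\pi'(X_l)\ge\frac12\min_{I'}\pi'$. By Lemma B.3(c) and (B.1),
$$K_1'(u)=E\sum_{l\in R}M_{il}\pi'(X_l)\partial_uX_l\ge\frac{1}{C_0\lambda^2}\sum_{l\in R}(\mathbf A^2)_{il}^2-C_0w-o(1).$$
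The sum is at least $\lambda^2/C_0$ by Lemma B.1(a). Taking $w$ small proves (a).

For (b), $E_Q[Z_{im}\mid\mathbf U]$ is the $m$th elementary symmetric polynomial in the variables $M_{il}\xi_l(U_l)$. Their first power sum is centered and $C\lambda$-Lipschitz, so it has $L^b$ norm $O(\sqrt\lambda)$. The higher power sums have $L^b$ norm $O(\lambda)$. Newton's identities give the bound $C\lambda^{m/2}$.

For $Z_{im}$ itself, the first power sum has $L^b$ norm $O(\lambda)$ by Hoeffding's inequality. The higher ones are $O(\lambda^2)$. This gives $C\lambda^m$.

By Jensen's inequality, the $m$th coefficient of $F(t,U_i)$ has norm $O(\lambda^{m/2})$. Hence $\|K_r(U_i)\|_{L^b}\le C\lambda^{r/2}$. By (a), the same holds for $K_r(\hat U_i)$. Expanding $\exp\{-\sum_rt^rK_r(\hat U_i)\}$ completes the proof. ∎

**Lemma B.5.** *Let $(\mu_i)$ satisfy the derivative bounds of $\mathcal M$ or $\mathcal M^+$, with $|\mu_i|\le1/4$ and effect $\tau$. Put $e_i=E_Q[\mu_i\mid\mathbf D]$. If $\sum_iE_Qe_i^2\le1/4$, the minimax risk over that class is at least $|\tau|/4$.*

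**Proof.** Let $\varepsilon_i$ be independent and uniform on $[-1,1]$. In the first model, set
$$\Delta Y_i(\mathbf d)=\operatorname{sign}\{\mu_i(\mathbf d_{B_i},\mathbf U)-\varepsilon_i\}.$$
This model lies in the class and has effect $\tau$.

In the second model, draw $\mathbf U'$ from $Q(\cdot\mid\mathbf D)$, independently of $\mathbf U$ given $\mathbf D$. For every $\mathbf d$, set
$$\Delta Y_i(\mathbf d)=\operatorname{sign}\{\mu_i(\mathbf D_{B_i},\mathbf U')-e_i-\varepsilon_i\}.$$
All effects are zero. Given $(\mathbf U,\mathbf D)$, each outcome is a fair sign, so Assumptions 2.3(a) and (b) hold with regression zero. The map $\mathbf U'\mapsto(\mu_i)_i$ is $C$-Lipschitz. By (B.3), the conditional covariance has norm at most $1+C/\lambda\le2$.

Now generate $(\mathbf U,\mathbf D)$ from $Q$, which changes each law by at most $n^{-4}$. Then $(\mathbf U',\mathbf D)$ and $(\mathbf U,\mathbf D)$ have the same distribution. The Kullback–Leibler divergence between signs with means $m$ and $m'$ is at most $(m-m')^2/(1-m'^2)$. By data processing, the observed laws have divergence at most $\frac43\sum_iE_Qe_i^2\le\frac13$.

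By Pinsker's inequality, the original observed laws are within total variation $1/2$. The two risks of any estimator therefore sum to at least $|\tau|/2$. ∎

## C Unknown selection coefficients

**Proposition C.1.** *Suppose $\theta=(\alpha,\gamma)$ is known only to lie in a compact rectangle $\Theta\subset\mathbb R\times(0,\infty)$. For networks in a set of probability tending to one, some estimator has error $O_P(r_n)$, uniformly over $\mathcal M$ and over those $\theta$ satisfying Assumption 2.2.*

**Proof.** The constants above, including $w$, can be chosen uniformly over $\Theta$. Take $u_1<u_2$ such that $p$ has positive mass below $u_1$ and above $u_2$. With probability tending to one, the groups $\{j:\hat U_j<u_1\}$ and $\{j:\hat U_j>u_2\}$ each have at least $cn$ members.

Let $m(\theta)\in\mathbb R^2$ be the expected treated shares in the two groups. The observed shares have variance $O(1/n)$, by Lemma B.2(a) and (B.3). Integrating the Jacobian gives $m(\theta)-m(\theta')=\mathbf B(\theta-\theta')$. The rows of $\mathbf B$ are $b_j(1,\bar u_j)$, where $c\le b_j\le C$, $\bar u_1\le u_1+o(1)$ and $\bar u_2\ge u_2-o(1)$. Hence $\|m(\theta)-m(\theta')\|\ge c\|\theta-\theta'\|$.

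Following Le Cam's discretization device, let $\hat\theta$ be the minimum-distance estimate on a grid of mesh $n^{-1/2}$. Then $\hat\theta-\theta=O_P(n^{-1/2})$. Compute $\hat\tau_J$ at $\hat\theta$.

Fix $L\ge1$ and a grid point $\theta'$ within $L/\sqrt n$ of $\theta$. Keep the law of the potential outcomes given $(\mathbf U,\mathbf D)$ fixed. The laws of $(\mathbf U,\mathbf D_{B_i})$ under $\theta$ and $\theta'$ differ by $O(L\sqrt{\lambda/n})$ in total variation. Thus overlap persists, and the two estimands differ by $O(Lr_n)$.

The likelihood ratio $dP_\theta/dP_{\theta'}$ has second moment at most $e^{CL^2}$. Theorem 2 and Cauchy–Schwarz give
$$P_\theta\big(|\hat\tau_J(\theta')-\tau(\theta')|>tr_n\big)\le Ce^{CL^2}t^{-1/2}.$$
Take a union bound over the $O(L^2)$ such grid points. Let $t\to\infty$ and then $L\to\infty$. ∎
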